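# Streaming Purity Amplification: Matching the Collective Optimum with One Stored Qudit

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum purity amplification takes $n$ copies of an unknown state $\rho$ on $\mathbb C^d$ and prepares its top eigenvector. The best error of any protocol is asymptotically $V/n$, where $V=\sum_{i\ge2}\lambda_i/(\lambda_1-\lambda_i)^2$. Protocols known to attain it store either all the copies or a number of qubits polynomial in $d$. We attain it, with leading constant one, in a single pass that stores **one qudit** and $O(\log n)$ qubits. The guarantee is independent of $d$ and applies after a burn-in of $\widetilde O(1/(\lambda_1(\lambda_1-\lambda_2)^2))$ copies. We show that this burn-in is necessary, up to logarithms, for protocols that store one qudit and act on it by controlled swaps. For $m$ outputs we attain the optimal error $mV/n$ with $m$ stored qudits.

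The proof uses the view of Oja's algorithm as a product of random matrices, due to Jain, Jin, Kakade, Netrapalli and Sidford. A stream of partial swaps produces exactly the second moment of such a product. We average sliding windows of the product in superposition, and find the error by peeling one factor from each end.

## 1 Introduction

Purity amplification is principal component analysis with quantum input and quantum output. It recovers a pure state from noisy copies without learning a description of the state, and it serves as a subroutine in proposals for fault-tolerant quantum memory access [6].

Storing quantum states is expensive, and $d$ is exponential in the number of qubits per copy. This has motivated protocols that handle the copies one at a time [3, 6, 7].

**Definition 1 (Streaming Purity Amplification).** Let $\rho$ be a density matrix on $\mathbb C^d$ (one *qudit*), with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and eigenvectors $v_1,\dots,v_d$. A protocol receives $n$ copies of $\rho$ in sequence. Each copy interacts with the memory and is then discarded. The protocol must always output a state $\sigma$ of $m$ qudits. Its *error* is
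$$\delta=1-\psi^*\sigma\psi,\qquad \psi=v_1^{\otimes m}.$$

The benchmark is the best *collective* protocol, which may act on all copies at once. Its error is governed by
$$V=\sum_{i=2}^d\frac{\lambda_i}{(\lambda_1-\lambda_i)^2}.$$

**Theorem 1.1 (Collective Benchmark).** *If a quantum channel on $n$ copies has error at most $\delta$ for every state with the spectrum of $\rho$, then*
$$\delta\ge \frac{mV}{n+4mV}.$$

The asymptotic optimum $V/n$ for one output is known [5, 9], and several outputs are treated in [10, 15]. We prove Theorem 1.1 in Section 2 only to make our optimality claims self-contained.

The optimal protocols rest on Schur–Weyl duality and need a large memory. The best known protocol with $O(1)$ qudits [6] has a guarantee of order $(1-\lambda_1)/((\lambda_1-\lambda_2)^2n)$. This loses a constant factor for depolarized states and an unbounded factor for general spectra. To our knowledge, the following question has remained open.

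> *Does the optimal error in purity amplification require a large quantum memory, or is a constant number of qudits enough?*

We show that it suffices to store the output and a small control register. The main subroutine is the test below.

Let $S_a$ swap the $a$-th stored qudit with the incoming copy, and let $\bar S=\frac1m\sum_aS_a$. Fix integers $L\ge h$ with $h$ odd. The *pointer* is the symmetric subspace of $h$ qubits. It has dimension $h+1$, so it fits in $\lceil\log_2(h+1)\rceil$ qubits. With $Y_b,Z_b$ the Pauli operators on qubit $b$, define
$$\varphi=|+\rangle^{\otimes h},\qquad \Theta=-\frac1{2L}\sum_{b=1}^hZ_b,\qquad \Pi=\mathbf 1\Big[\frac1h\sum_{b=1}^hY_b\ge\sin\tau\Big].$$

> **Algorithm 1: $\mathrm{Test}(\tau,M)$**
>
> **Input:** $m$ stored qudits and $M+L-1$ incoming copies.
>
> 1. Put the pointer in state $\varphi$. Put a *clock* in the uniform superposition over $s\in\{1,\dots,M\}$.
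> 2. When copy $t$ arrives, apply $\cos\Theta\otimes I+\mathrm i\sin\Theta\otimes\bar S$, controlled on $s\le t<s+L$.
> 3. Measure whether the clock is in the uniform superposition and the pointer is in the range of $\Pi$. Accept if both hold. Discard the clock and the pointer.

For $m=1$ the operator in step 2 is the unitary $\exp(\mathrm i\Theta\otimes S_1)$, which costs two controlled swaps. For $m>1$, prepare an index $a$ in uniform superposition and apply $\exp(\mathrm i\Theta\otimes S_a)$, controlled on $a$ and the clock. Then measure whether the index is still in uniform superposition, and reject if it is not.

The full protocol, given in Section 4, finds a threshold $\tau$ and a warm start. It then spends nearly all its copies on one test, and restarts if that test rejects.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $0<\Delta\le\gamma\le1$ and $n\ge3$, and suppose that*
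$$n\ge\beta:=\frac{C\log^8n}{\gamma\Delta^2}.$$
*There is a streaming protocol with one output that stores one qudit and $O(\log n)$ qubits. For every $d$ and every $\rho$ with $\lambda_1\ge\gamma$ and $\lambda_1-\lambda_2\ge\Delta$, its error satisfies*
$$\delta\le\frac Vn+\frac{1-\lambda_1}{\Delta^2n}\Big(\frac\beta n\Big)^{1/4}+\frac1{n^2}.$$

The first term is the collective optimum, and the others are $o(1/n)$ uniformly in $d$. The protocol needs only the bounds $\Delta$ and $\gamma$, and $\gamma=\Delta$ is always allowed. Asymptotically it needs no information about the spectrum.

**Theorem 1.3.** *For each fixed $m$ there is a streaming protocol, tuned by $n$ alone, that stores $m$ qudits and $O(\log n)$ qubits. For every $\rho$ with $\lambda_1>\lambda_2$, its error satisfies*
$$\delta\le\frac{mV}{n}+O\Big(\frac{m^3\log^5n}{n^{5/4}}\Big)$$
*once $n$ exceeds a threshold depending only on $m$ and $\lambda_1-\lambda_2$.*

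Collective protocols reach constant error with $O(1/\Delta^2)$ copies [15], whereas our burn-in has an extra factor $1/\lambda_1$. This factor is inherent in a natural class of protocols.

A *swap protocol* stores one qudit, initially the first copy, and a control register of any finite size. It may perform arbitrary operations on the control register, and controlled swaps between the stored qudit and the current copy. It outputs the stored qudit. The protocol of Theorem 1.2 is of this kind.

**Theorem 1.4.** *Suppose that $\lambda_1\le1/2$ and $\lambda_2=\dots=\lambda_d=\lambda_1-\Delta$. Every swap protocol on $n$ copies satisfies*
$$1-\delta\le4\lambda_1+16\lambda_1\Delta^2n.$$
*In particular, if $\lambda_1\le1/16$, then error at most $1/2$ requires $n\ge1/(64\lambda_1\Delta^2)$.*

For swap protocols, then, small memory delays the onset of the optimal rate but does not change the rate.

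### 1.1 Comparison with Existing Results

Table 1 compares the guarantees for one output.

| Protocol | Asymptotic error | Stored qubits |
|---|---|---|
| **This paper (Theorem 1.2)** | $(1+o(1))\,V/n$ | $\log_2d+O(\log n)$ |
| Collective optimum [9], circuits in [1] | $(1+o(1))\,V/n$ | all $n$ copies |
| The same, with streaming Schur sampling [2] | $(1+o(1))\,V/n$ | $\mathrm{poly}(d,\log n)$ |
| Dalzell et al. [6] | $O\big(\frac{1-\lambda_1}{(\lambda_1-\lambda_2)^2n}\big)$ | $O(1)$ qudits |
| Recursive swap tests [3], depolarized $\rho$ | $O_\rho(1/n)$ | $O(\log n)$ qudits |

*Table 1: Error and memory for one output. Schur sampling is already economical when $d$ is fixed. Our saving is in the dependence on $d$.*

Two examples show the difference.

- Let $\rho=\frac12v_1v_1^*+\frac1{2d}I$ on $q$ qubits, so that $V=2(1-1/d)$. Theorem 1.2 gives error at most $(2+o(1))/n$, uniformly in $q$, with $q+O(\log n)$ stored qubits.
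- Let $\lambda_1=a$ and $\lambda_2=a-a^2$ for small $a$, with all other eigenvalues at most $a/2$. Then $V=\Theta(a^{-3})$, while the coefficient in the earlier streaming guarantee is $\Theta(a^{-4})$.

The protocol of [6] is the closest earlier work. It uses partial swaps to filter a stored copy, and its sample bound also has an additive term proportional to $1/\lambda_1$. We do not improve that term, and our logarithmic factors are not optimized. What is new here is the optimal leading term, its extension to several outputs, and Theorem 1.4.

### 1.2 Additional Related Work

**Streaming PCA.** Jain et al. [8] analyze Oja's algorithm [13] through the unnormalized product $\prod_t(I+\eta_tA_t)$. They allow nonsymmetric samples, which we need. They bound a second moment by peeling off the last factor, and a fourth moment by peeling off the first. Lemma 5.2 adapts their second moment argument, and Lemma 5.4 compares the two ways of peeling. Averaging iterates to reach the optimal asymptotic variance is the idea of Ruppert and of Polyak and Juditsky [14].

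**Quantum PCA.** Phase estimation by partial swaps is due to Lloyd, Mohseni and Rebentrost [11], and Algorithm 1 with $m=M=1$ is a version of it. The clock implements a linear combination of unitaries [4].

**Lower bounds.** The proof of Theorem 1.1 follows Marvian's use of the right logarithmic derivative Fisher information to limit distillation [12].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|x\|_*=(\mathbb E\|x\|^2)^{1/2}$. Identity tensor factors are often omitted. Constants in $O(\cdot)$ are absolute unless indicated by a subscript.

On the memory space $\mathcal H=(\mathbb C^d)^{\otimes m}$, let $\rho_a$ be $\rho$ acting on factor $a$, and put
$$\Sigma=\frac1m\sum_{a=1}^m\rho_a,\qquad P=I-\psi\psi^*,\qquad R=(\lambda_1I-\Sigma)^{-1}P,$$
where the inverse is taken on the range of $P$. The top eigenvalue of $\Sigma$ is $\lambda_1$, with eigenvector $\psi$ and gap $(\lambda_1-\lambda_2)/m$.

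For $i\ge2$, let $\psi_i$ be the normalized sum of the $m$ vectors obtained from $\psi$ by changing one factor to $v_i$. It is an eigenvector of $\Sigma$ with eigenvalue $\lambda_1-(\lambda_1-\lambda_i)/m$.

Finally, set $\nu=1-\lambda_1$ if $m=1$, and $\nu=1$ if $m>1$.

### 1.4 Paper Organization

Section 2 lists elementary facts and proves Theorem 1.1. Section 3 reduces the quantum process to Oja's product and states the guarantee for one test. Section 4 derives Theorems 1.2 and 1.3 from that guarantee, which is proved in Section 5. Section 6 proves Theorem 1.4, and Section 7 lists open questions.

## 2 Preliminaries

**Lemma 2.1 (Basic Facts).**

1. *The mean of $k$ independent $\pm1$ variables exceeds its expectation by $x>0$ or more with probability at most $e^{-kx^2/2}$. The same holds for the lower tail.*
2. *If $x_1,\dots,x_M$ are vector martingale differences, in increasing or decreasing order of the index, then $\|\sum_sx_s\|_*^2=\sum_s\|x_s\|_*^2$.*
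3. *If $x_1,\dots,x_M$ are centered, and $x_s,x_{s'}$ are independent whenever $|s-s'|\ge L$, then $\|\frac1M\sum_sx_s\|_*^2\le\frac{2L}M\max_s\|x_s\|_*^2$.*
4. *The swap $S$ of two qudits satisfies $\mathrm{Tr}_2[S(X\otimes\rho)]=\rho X$ and $\mathrm{Tr}_2[S(X\otimes\rho)S]=\mathrm{Tr}(X)\rho$.*

*Proof.* Part 1 is Hoeffding's inequality. For parts 2 and 3, expand the square. In part 2 all cross terms vanish, and in part 3 at most $2LM$ terms survive. Part 4 is checked on rank-one matrices. ∎

*Proof of Theorem 1.1.* We may assume $\delta\le1/2$. Averaging over the unitary group makes the channel $\mathcal E$ covariant without increasing its worst-case error. Then $\sigma=\mathcal E(\rho^{\otimes n})$ commutes with $U^{\otimes m}$ for every unitary $U$ that is diagonal in the basis $(v_i)$. Hence $\sigma\psi=F\psi$ with $F\ge1-\delta$. Put $s_i=\psi_i^*\sigma\psi_i$, so that $\sum_{i\ge2}s_i\le\delta$.

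Fix $i\ge2$ with $\lambda_i>0$. Let $H_k$ be the sum of $v_iv_1^*$ over $k$ tensor factors. Differentiating the covariance relation and extending it complex-linearly gives
$$[H_m,\sigma]=\mathcal E([H_n,\rho^{\otimes n}])=\frac{\lambda_1-\lambda_i}{\lambda_i}\,\mathcal E(\rho^{\otimes n}H_n).$$
The matrix
$$\begin{pmatrix}\rho^{\otimes n}&\rho^{\otimes n}H_n\\ H_n^*\rho^{\otimes n}&H_n^*\rho^{\otimes n}H_n\end{pmatrix}$$
is positive semidefinite, and its last block has trace $n\lambda_i$. Both properties survive applying $\mathcal E$ to each block. Therefore $|\psi_i^*\mathcal E(\rho^{\otimes n}H_n)\psi|^2\le s_in\lambda_i$.

Since $\psi_i^*[H_m,\sigma]\psi=\sqrt m\,(F-s_i)\ge\sqrt m\,(1-2\delta)$, we obtain
$$ns_i\ge m(1-2\delta)^2\frac{\lambda_i}{(\lambda_1-\lambda_i)^2}.$$
Summing over $i$ gives $n\delta\ge(1-4\delta)mV$. ∎

## 3 Approach

A quantum protocol cannot read its iterate, normalize it, or keep a running sum of past iterates. The analysis in [8] suits this restriction, because it studies only a linear operator and its moments. A density matrix is itself a second moment, and the next lemma makes the correspondence exact.

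**Lemma 3.1 (Swaps as Random Samples).** *There is a random matrix $A$ on $\mathcal H$ with $\mathbb EA=\Sigma$ and the following property. For all operators $Q,D$ on a control register, and all $X$ on the control register and $\mathcal H$,*
$$\mathrm{Tr}_{\rm copy}\big[(Q\otimes I+D\otimes\bar S)(X\otimes\rho)(Q\otimes I+D\otimes\bar S)^*\big]=\mathbb E\big[(Q\otimes I+D\otimes A)X(Q\otimes I+D\otimes A)^*\big].$$
*Moreover, with $N=A-\Sigma$, every vector $x$ satisfies*
$$\|Nx\|_*\le\|Ax\|_*\le\|x\|,\qquad\|PNx\|_*^2\le\nu\|x\|^2,\qquad\|RN\psi\|_*^2=mV.\tag{1}$$

*Proof.* The map $\Phi(X)=\mathrm{Tr}_{\rm copy}[\bar S(X\otimes\rho)\bar S]$ has Kraus operators
$$G_{jk}=\sqrt{\lambda_k}\,(I\otimes v_j^*)\bar S(I\otimes v_k).$$
Let $z\in\mathbb C^{d^2}$ have entries $z_{jk}=\sqrt{\lambda_k}\,\mathbf 1[j=k]$. This is a unit vector, and $\sum z_{jk}G_{jk}=\Sigma$ by Lemma 2.1.

Let $\zeta$ be $z$ plus a standard complex Gaussian vector in $z^\perp$, and put $A=\sum\zeta_{jk}G_{jk}$. Since $\mathbb E\zeta=z$ and $\mathbb E\zeta\zeta^*=I$, we have $\mathbb EA=\Sigma$ and $\mathbb E[AXA^*]=\Phi(X)$. The identity follows by expanding both sides into four terms.

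Centering can only reduce a second moment, and $\|Ax\|_*^2=\mathrm{Tr}\,\Phi(xx^*)\le\|x\|^2$ because $\|\bar S\|\le1$. For $m=1$ we also have $\Phi(xx^*)=\|x\|^2\rho$, so $\|PAx\|_*^2=(1-\lambda_1)\|x\|^2$. This proves the inequalities in (1).

Finally, $R\psi=0$, and $\bar S(\psi\otimes v_i)=m^{-1/2}\psi_i\otimes v_1$ for $i\ge2$. Hence
$$\|RN\psi\|_*^2=\|RA\psi\|_*^2=\sum_{i\ge2}\lambda_i\cdot\frac1m\cdot\frac{m^2}{(\lambda_1-\lambda_i)^2}=mV.\qquad∎$$

The inequalities in (1) also hold when $x$ has a control component, by summing over a basis of the control register.

Let $A_1,A_2,\dots$ be independent copies of $A$, let $N_t=A_t-\Sigma$, and define
$$W_t=\cos\Theta\otimes I+\mathrm i\sin\Theta\otimes A_t,\qquad B_s=W_{s+L-1}\cdots W_s.$$
On an eigenspace of $\Theta$ with eigenvalue $\theta$, the operator $B_s$ is a scalar multiple of Oja's product with the imaginary step size $\mathrm i\tan\theta$. Every function of $\Theta$ commutes with every $W_t$. Put
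$$K_sx=\Pi B_s(\varphi\otimes x),\qquad\bar K=\frac1M\sum_{s=1}^MK_s.$$
Apply Lemma 3.1 once per copy, and then project the clock and the pointer. This shows that the accepting branch of Algorithm 1 maps $\sigma$ to the subnormalized state
$$\sigma'=\mathrm{Tr}_{\rm pointer}\,\mathbb E[\bar K\sigma\bar K^*].\tag{2}$$

The average over $s$ in (2) is taken inside the second moment. It therefore reduces variance, which a classical random choice of $s$ would not do. The following theorem measures the reduction.

**Theorem 3.1 (Error of One Test).** *Suppose that $g,w>0$ and $\tau\in[0,1]$ satisfy*
$$g\le\frac{\lambda_1-\lambda_2}m,\qquad\lambda_1-g+w\le\tau\le\lambda_1-w.\tag{3}$$
*Let $\varepsilon=2e^{-hw^2/32}$ and $u\ge\varepsilon+h/(4L)$. On an input state $\sigma$ with $\mathrm{Tr}(P\sigma)\le\delta_0$, Algorithm 1 rejects with probability at most $u+\delta_0$, and*
$$\mathrm{Tr}(P\sigma')\le\frac1M\left(\sqrt{mV}+\frac{2\sqrt\nu}g\Big(\sqrt u+\sqrt{\frac LM}\Big)+\sqrt{\delta_0(M\varepsilon+h\nu)}\right)^2.$$

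We also need a warm start. Given integers $J$ and $k$, the routine $\mathrm{Prepare}(\tau)$ acts on one stored qudit and makes up to $J$ attempts. Each attempt swaps in a fresh copy and runs $\mathrm{Test}(\tau,1)$ on that qudit alone $k$ times. The routine stops and *succeeds* at the first attempt in which all $k$ tests accept.

**Lemma 3.2 (Warm Start).** *Let $w>0$ and $\tau\in[0,1]$. Define $\varepsilon$ and $u$ as in Theorem 3.1, and suppose that $u\le1/4$ and $ku\le1/2$.*

1. *If $\tau\ge\lambda_1+w$, then Prepare succeeds with probability at most $Ju^k$.*
2. *If $\tau\le\lambda_1-w$, then Prepare fails with probability at most $e^{-J\lambda_1/2}$.*
3. *If $\lambda_2+w\le\tau\le\lambda_1-w$ and $3^{-k}\le u\lambda_1$, then the error of the stored qudit, conditioned on success, is at most $3u(1-\lambda_1)$.*

Both statements are proved in Section 5.

## 4 Main Results

Theorem 1.2 is the case $m=1$ of the next theorem. Theorem 1.3 follows by taking $\Delta=\gamma=1/\log n$.

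**Theorem 4.1.** *Let $0<\Delta\le\gamma\le1$ and $n\ge3$. Suppose that $n\ge\beta_m:=Cm^4\log^8n/(\gamma\Delta^2)$, where $C$ is a sufficiently large absolute constant. Algorithm 2 uses at most $n$ copies and stores $m$ qudits and $O(\log n)$ qubits. If $\lambda_1\ge\gamma$ and $\lambda_1-\lambda_2\ge\Delta$, its error satisfies*
$$\delta\le\frac{mV}n+\frac{\nu m^2}{\Delta^2n}\Big(\frac{\beta_m}n\Big)^{1/4}+\frac1{n^2}.$$

To specify the algorithm, set
$$\ell=\lceil\log n\rceil,\qquad g=\frac\Delta m,\qquad w=\frac g5,\qquad\alpha=\frac{m\ell}{(\gamma\Delta^2n)^{1/4}}.$$
Let $h$ be the least odd integer that is at least $128\ell/w^2$, and set
$$L=\lceil mh/\alpha^2\rceil,\qquad k=4\ell,\qquad J=\lceil6\ell/\gamma\rceil,\qquad M_1=\dots=M_{3\ell}=\lceil\alpha n\rceil.$$
Let $M_0$ be the largest integer for which the algorithm uses at most $n$ copies in the worst case.

> **Algorithm 2: Streaming purity amplification**
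>
> 1. Start with the interval $[\tau_-,\tau_+]=[0,1]$. While its length exceeds $w$, run Prepare at its midpoint. On success move $\tau_-$ to the midpoint, and on failure move $\tau_+$ there. At the end set $\tau=\tau_--2w$.
> 2. For $j=0,1,\dots,3\ell$:
>    - Run $\mathrm{Prepare}(\tau)$ on each of the $m$ stored qudits. If any call fails, go to step 3.
>    - Run $\mathrm{Test}(\tau,M_j)$ on all $m$ qudits. If it accepts, go to step 3.
> 3. Output the stored qudits.

*Proof of Theorem 4.1.* Taking $C$ large makes $\ell\alpha$ smaller than any prescribed constant. Put $u=\alpha^2/m$. Then $u\ge n^{-1/2}$, $\varepsilon\le2n^{-4}$ and $h/(4L)\le u/4$, so $u\ge\varepsilon+h/(4L)$. We also have
$$u\le\tfrac14,\qquad ku\le\tfrac12,\qquad J\le n,\qquad3^{-k}\le n^{-4}\le u\gamma.$$
Thus the probabilities in parts 1 and 2 of Lemma 3.2 are at most $n^{-3}$.

**Resources.** Step 1 calls Prepare at most $2\ell$ times, so there are at most $6m\ell$ calls in all. Each uses at most $J(kL+1)$ copies. Since
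$$L=O\Big(\frac{m^3\ell}{\Delta^2\alpha^2}\Big)=O\Big(\frac{\gamma\alpha^2n}{m\ell^3}\Big),$$
these calls use $O(\alpha^2n)$ copies. The tests in rounds $j\ge1$ use $O(\ell\alpha n)$ copies. Therefore
$$M_0\ge(1-O(\ell\alpha))\,n\ge n/2.$$
The pointer, clock, index and counters take $O(\log n)$ qubits.

**The threshold.** Each bisection preserves the inequalities $\tau_-<\lambda_1+w$ and $\tau_+>\lambda_1-w$, except with probability $n^{-3}$. If they hold at the end, then
$$0<\lambda_1-4w<\tau<\lambda_1-w.$$
Such a threshold satisfies (3) and the hypothesis of part 3 of Lemma 3.2. Fix one.

**The rounds.** After $m$ successful calls to Prepare, the memory has error at most
$$\delta_0=3mu(1-\lambda_1)\le3\alpha^2\nu.$$
This holds whatever happened in earlier rounds, because every stored qudit has been replaced. By Theorem 3.1, the test then rejects with probability at most $4\alpha^2$.

Put $\mathcal U=\nu/g^2$, and note that $mV\le\mathcal U$. Since $h=O(\ell/g^2)$ and $M_j\varepsilon\le1$, we have $\delta_0(M_j\varepsilon+h\nu)=O(\ell\alpha^2\mathcal U)$. Also $L/M_0=O(\alpha^2)$. By Theorem 3.1, acceptance in round $0$ contributes at most
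$$\frac1{M_0}\Big(\sqrt{mV}+O\big(\alpha\sqrt{\ell\,\mathcal U}\big)\Big)^2\le\frac{mV}n+O(\ell\alpha)\frac{\mathcal U}n$$
to the error.

Round $j\ge1$ is reached with probability at most $(4\alpha^2)^j$. Given that it is reached, acceptance contributes $O(\mathcal U/M_j)=O(\mathcal U/(\alpha n))$. These rounds together contribute $O(\alpha\,\mathcal U/n)$.

The remaining events are an incorrect bisection, a failed preparation in step 2, and rejection in every round. Their total probability is at most
$$6m\ell n^{-3}+(4\alpha^2)^{3\ell}\le n^{-2}.$$
Hence $\delta\le mV/n+O(\ell\alpha)\,\mathcal U/n+n^{-2}$. For $C$ large, the factor $O(\ell\alpha)$ is at most $(\beta_m/n)^{1/4}$. ∎

## 5 Bounding the Error of the Averaged Product

We first bound the mean and variance of one window, and then treat the average. Throughout, $\tau\in[0,1]$, and $\varepsilon$ and $u$ are as in Theorem 3.1.

If $\Sigma x=\mu x$, then independence gives $\mathbb EK_sx=f(\mu)\otimes x$, where
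$$f(\mu)=\Pi\,(\cos\Theta+\mathrm i\mu\sin\Theta)^L\varphi.$$

**Lemma 5.1.** *Let $\mu\in[0,1]$. If $\mu\le\tau-w$, then $\|f(\mu)\|^2\le\varepsilon$. If $\mu\ge\tau+w$, then $\|f(\mu)\|^2\ge1-u$.*

*Proof.* Let $\xi$ be the average of $L$ independent $\pm1$ variables of mean $\mu$. Each has characteristic function $\cos\theta+\mathrm i\mu\sin\theta$, so
$$\varphi_\mu:=(\cos\Theta+\mathrm i\mu\sin\Theta)^L\varphi=\mathbb E\,e^{\mathrm iL\xi\Theta}\varphi.$$
For fixed $\xi$, the vector $e^{\mathrm iL\xi\Theta}\varphi$ is a product state. Measuring the $Y_b$ in it gives independent signs of mean $\sin\xi$.

Suppose that $\mu\le\tau-w$. Then $\xi\le\tau-w/2$, except with probability $e^{-Lw^2/8}$. On that event $\sin\tau-\sin\xi\ge w/4$, since the sine has slope at least $1/2$ on $[-1,1]$. Jensen's and Hoeffding's inequalities give
$$\|\Pi\varphi_\mu\|^2\le\mathbb E\|\Pi e^{\mathrm iL\xi\Theta}\varphi\|^2\le e^{-Lw^2/8}+e^{-hw^2/32}\le\varepsilon.$$

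If $\mu\ge\tau+w$, the same argument gives $\|(I-\Pi)\varphi_\mu\|^2\le\varepsilon$. The second claim follows because
$$\|\varphi_\mu\|^2\ge\varphi^*(\cos\Theta)^{2L}\varphi\ge1-L\|\Theta\varphi\|^2=1-\frac h{4L}.\qquad∎$$

**Lemma 5.2.** *For every pointer vector $\chi$ and every $x\in\mathcal H$,*
$$\|P(B_s-\mathbb EB_s)(\chi\otimes x)\|_*^2\le L\nu\,\|(\sin\Theta)\chi\|^2\|x\|^2.$$
*The bound also holds with $P$ replaced by $I$ and $\nu$ by $1$. Moreover, $\|B_sy\|_*\le\|y\|$ for every $y$.*

*Proof.* Since $\Sigma$ is Hermitian, for real $\theta$ we have
$$\|(\cos\theta+\mathrm i\sin\theta\,A)x\|_*^2=\cos^2\theta\,\|x\|^2+\sin^2\theta\,\|Ax\|_*^2\le\|x\|^2.$$
Diagonalizing $\Theta$ gives $\|W_ty\|_*\le\|y\|$. By independence, the same holds for products of distinct $W_t$.

The mean $\bar W=\mathbb EW_t$ is a contraction that commutes with $P$. Taking $s=1$ and repeatedly peeling off the last factor gives
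$$B_1-\mathbb EB_1=\sum_{t=1}^L\bar W^{L-t}(\mathrm i\sin\Theta\otimes N_t)\,W_{t-1}\cdots W_1.$$
The summands are martingale differences. In each one, move $\sin\Theta$ onto $\chi$ and move $P$ next to $N_t$. By (1), each contributes at most $\nu\|(\sin\Theta)\chi\|^2\|x\|^2$. The proof without $P$ is the same. ∎

Combining the two lemmas describes a single window.

**Lemma 5.3.** *The following hold for every $x\in\mathcal H$.*

1. *If $\lambda_1\ge\tau+w$, then $\|(I-P)\bar Kx\|_*^2\ge(1-u)|\psi^*x|^2$ for every $M\ge1$.*
2. *If $\lambda_1\le\tau-w$, then $\|K_sx\|_*^2\le u\|x\|^2$.*
3. *If the second eigenvalue of $\Sigma$ is at most $\tau-w$, then $\|PK_sx\|_*^2\le\varepsilon\|Px\|^2+\frac{h\nu}{4L}\|x\|^2$.*

*Proof.* Each second moment is the squared norm of the mean plus the variance. Lemma 5.1 bounds the mean. In part 1, drop the variance. In parts 2 and 3, bound it by Lemma 5.2, using $L\|(\sin\Theta)\varphi\|^2\le h/(4L)$. ∎

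*Proof of Lemma 3.2.* Here $m=1$ and $\nu=1-\lambda_1$. By (2), Lemma 5.3 extends linearly to mixed states. If $\tau\ge\lambda_1+w$, each test accepts with probability at most $u$. This proves part 1.

Within one attempt, let $\sigma_j$ be the subnormalized state after $j$ acceptances. Put $a_j=v_1^*\sigma_jv_1$ and $b_j=\mathrm{Tr}(P\sigma_j)$, so that $a_0=\lambda_1$ and $b_0=\nu$. If $\tau\le\lambda_1-w$, then $a_{j+1}\ge(1-u)a_j$. An attempt therefore succeeds with probability at least $\lambda_1(1-ku)\ge\lambda_1/2$. This proves part 2.

Under the hypothesis of part 3 we also have
$$b_{j+1}\le\varepsilon b_j+\frac{h\nu}{4L}(a_j+b_j)\le u(b_j+\nu a_j).$$
Thus $b_{j+1}/a_{j+1}\le\frac{4u}3(b_j/a_j+\nu)$. Since $4u/3\le1/3$, iteration gives
$$b_k/a_k\le3^{-k}\nu/\lambda_1+2u\nu\le3u\nu.$$
The conditional error is $b_k/(a_k+b_k)$, which is no larger. ∎

The next lemma produces the optimal constant. It needs no expansion in the step size.

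**Lemma 5.4.** *Under (3),*
$$\|P\bar K\psi\|_*\le\frac1{\sqrt M}\left(\sqrt{mV}+\frac{2\sqrt\nu}g\Big(\sqrt u+\sqrt{\frac LM}\Big)\right).$$

*Proof.* A window of length $L+1$ can be peeled from either end:
$$W_{s+L}B_s=B_{s+1}W_s.$$
For $s=M$ this involves one extra sample, which is used only in the analysis.

Since $h$ is odd and $h\le L$, the eigenvalues of $\Theta$ satisfy $0<|\theta|\le1/2$. We may therefore divide by $\mathrm i\sin\Theta$ to get
$$A_{s+L}B_s-B_{s+1}A_s=-\mathrm i\cot\Theta\,(B_{s+1}-B_s).$$
Apply this to $\varphi\otimes\psi$, and write $y_s=B_s(\varphi\otimes\psi)$. Substituting $A_t=\Sigma+N_t$ and $\Sigma\psi=\lambda_1\psi$ yields
$$(\lambda_1I-\Sigma)y_s=N_{s+L}y_s-B_{s+1}(\varphi\otimes N_s\psi)+(\mathrm i\cot\Theta-\lambda_1)(y_{s+1}-y_s).$$
Now apply $\Pi\otimes R$ and sum over $s$. The last term telescopes. With $\chi=(\mathrm i\cot\Theta-\lambda_1)\varphi$, we obtain
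$$MP\bar K\psi=\underbrace{\sum_{s=1}^MRN_{s+L}K_s\psi}_{T_1}-\underbrace{\sum_{s=1}^MRK_{s+1}N_s\psi}_{T_2}+\underbrace{(\Pi\otimes R)(B_{M+1}-B_1)(\chi\otimes\psi)}_{T_3}.$$
We bound the three terms using $R=RP$ and $\|R\|\le1/g$.

**The forward term.** The summands of $T_1$ are martingale differences, because $N_{s+L}$ is centered and independent of all earlier samples. Write $K_s\psi=p\otimes\psi+PK_s\psi$, where $p$ is a random pointer vector. Lemma 5.2 gives $\|p\|_*\le1$, and Lemma 5.3 gives $\|PK_s\psi\|_*^2\le u\nu$. By (1) and independence,
$$\|T_1\|_*\le\sqrt M\Big(\sqrt{mV}+\frac{\sqrt{u\nu}}g\Big).$$

**The backward term.** The summands of $T_2$ are martingale differences in decreasing order of $s$, because $N_s$ is centered and independent of all later samples. Conditioning on $N_s$ and using Lemma 5.3 and (1) gives
$$\|PK_{s+1}N_s\psi\|_*^2\le\varepsilon\|PN_s\psi\|_*^2+\frac{h\nu}{4L}\|N_s\psi\|_*^2\le u\nu.$$
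Hence $\|T_2\|_*\le\sqrt{Mu\nu}/g$.

**The boundary term.** We have $\mathbb EB_{M+1}=\mathbb EB_1$, and
$$\|(\sin\Theta)\chi\|=\|(\mathrm i\cos\Theta-\lambda_1\sin\Theta)\varphi\|\le1.$$
Lemma 5.2 therefore gives $\|T_3\|_*\le2\sqrt{L\nu}/g$.

Adding the three bounds and dividing by $M$ proves the lemma. ∎

*Proof of Theorem 3.1.* By (2) and part 1 of Lemma 5.3, the test accepts with probability at least $1-u-\delta_0$.

Let $x\perp\psi$. By Lemma 5.1, the mean of $P\bar Kx$ has squared norm at most $\varepsilon\|x\|^2$. Windows that start at least $L$ apart are independent. Part 3 of Lemma 2.1 and Lemma 5.2 thus give
$$\|P\bar Kx\|_*^2\le\Big(\varepsilon+\frac{2L}M\cdot\frac{h\nu}{4L}\Big)\|x\|^2\le\frac{M\varepsilon+h\nu}M\|x\|^2.\tag{4}$$

By (2), $\mathrm{Tr}(P\sigma')=\mathbb E\|P\bar K\sigma^{1/2}\|_F^2$. Split $\sigma^{1/2}=\psi\psi^*\sigma^{1/2}+P\sigma^{1/2}$. Bound the first part by Lemma 5.4, using $\|\psi^*\sigma^{1/2}\|\le1$. Bound the second by applying (4) to each column, using $\|P\sigma^{1/2}\|_F^2\le\delta_0$. The triangle inequality completes the proof. ∎

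## 6 Bounding the Burn-in from Below

We follow the same second moment recursion for an arbitrary swap protocol. The aim is to show that the control register can only slowly tell whether the stored qudit is $v_1$.

*Proof of Theorem 1.4.* Write $\lambda=\lambda_1$ and $\mu=\lambda-\Delta$. By enlarging the control register and deferring measurements, we may assume that every step is unitary.

Each step acts on the control register by one unitary where the swap $S$ equals $1$, and by another where it equals $-1$. It therefore has the form $Q\otimes I+D\otimes S$, with
$$Q^*Q+D^*D=I,\qquad Q^*D+D^*Q=0.\tag{5}$$
In particular, $\|(Q+cD)x\|_F^2=\|x\|_F^2-(1-c^2)\|Dx\|_F^2$ for every real $c$ and every matrix $x$.

By induction and part 4 of Lemma 2.1, the joint state of the control register and the stored qudit has the form
$$\lambda\,\Gamma_1\otimes v_1v_1^*+\mu\,\Gamma_2\otimes P.$$
Initially $\Gamma_1=\Gamma_2$. Since $(d-1)\mu=1-\lambda$, one step gives
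$$\begin{aligned}\Gamma_1'&=(Q+\lambda D)\Gamma_1(Q+\lambda D)^*+D\big[(\lambda-\lambda^2)\Gamma_1+(1-\lambda)\Gamma_2\big]D^*,\\ \Gamma_2'&=(Q+\mu D)\Gamma_2(Q+\mu D)^*+D\big[\lambda\Gamma_1+(1-\lambda-\mu^2)\Gamma_2\big]D^*.\end{aligned}$$

We maintain factorizations $\Gamma_1=aa^*$ and $\Gamma_2=bb^*$, starting from $a=b$. The following block rows are valid factors after the step:
$$\begin{aligned}a'&=\big[\,(Q+\lambda D)a,\ \ \sqrt{\lambda-\lambda^2}\,Da,\ \ \mu Db,\ \ \sqrt{1-\lambda-\mu^2}\,Db\,\big],\\ b'&=\big[\,(Q+\mu D)b,\ \ \sqrt{\lambda-\mu^2}\,Da,\ \ \mu Da,\ \ \sqrt{1-\lambda-\mu^2}\,Db\,\big].\end{aligned}$$
The state has trace one, so $\lambda\|a\|_F^2+(1-\lambda)\|b\|_F^2=1$. Hence $\|a\|_F^2\le1/\lambda$ and $\|b\|_F^2\le2$.

Put $x=a-b$ and $r=\|Dx\|_F$. The first block of $a'-b'$ is $(Q+\lambda D)x+\Delta Db$. By (5),
$$|\langle(Q+\lambda D)x,Db\rangle|=|\langle Dx,(Q-\lambda D)b\rangle|\le r\|b\|_F.$$
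The squared norm of the first block is therefore at most
$$\|x\|_F^2-(1-\lambda^2)r^2+2\Delta r\|b\|_F+\Delta^2\|b\|_F^2.$$
The squared norm of the second block is at most
$$\frac{(\lambda^2-\mu^2)^2}{4\lambda(1-\lambda)}\|a\|_F^2\le\frac{\Delta^2}{1-\lambda}\le2\Delta^2.$$
The third block contributes $\mu^2r^2$, and the fourth vanishes. Since $1-\lambda^2-\mu^2\ge1/2$,
$$\|a'-b'\|_F^2-\|a-b\|_F^2\le-\tfrac12r^2+2\Delta r\|b\|_F+\Delta^2\|b\|_F^2+2\Delta^2\le3\Delta^2\|b\|_F^2+2\Delta^2\le8\Delta^2.$$

At the end of the stream, $\|a-b\|_F^2\le8n\Delta^2$. Consequently
$$1-\delta=\lambda\|a\|_F^2\le2\lambda\big(\|b\|_F^2+\|a-b\|_F^2\big)\le4\lambda+16\lambda\Delta^2n.\qquad∎$$

## 7 Conclusion and Future Work

The optimal asymptotic error in purity amplification can be reached while storing only the output and $O(\log n)$ qubits. The proof treats partial swaps as Oja's product and uses one identity between overlapping windows. Three questions remain open.

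- **More memory.** Theorem 1.4 covers only swap protocols with one stored qudit. We do not know the optimal burn-in with several stored qudits, or with arbitrary operations on $O(\log d)$ qubits.
- **Many outputs.** Theorem 4.1 has the optimal leading term for every $m$, but its burn-in grows as $m^4$. The collective bound of [15] is linear in $m$.
- **A smaller clock.** The clock uses about $\log_2n$ qubits. Coarser shifts might give nearly the same error with a much smaller quantum control register.
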